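\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\LK}{\mathbb L_K}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\sP}{\mathsf P}
\newcommand{\sR}{\mathsf R}
\newcommand{\ts}{\theta^\star}
\newcommand{\lm}{\lambda_{\min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\LCTD}{\texttt{Linear-CTD}}
\newcommand{\SC}{\texttt{SC-CTD}}
\newcommand{\SN}{\texttt{SC-Newton}}
\allowdisplaybreaks

\title{Eigenvalue-Free Minimax Rates for Distributional TD Learning\\ with Linear Function Approximation}
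\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many independent on-policy transitions are needed to learn return distributions with $d$ linear features at effective horizon $H=(1-\gamma)^{-1}$.
For accuracy $\varepsilon$ in the $1$-Wasserstein distance, published guarantees are of order $H^4/(\lm\varepsilon^2)$, where $\lm\le 1/d$ is the smallest eigenvalue of the feature covariance.
We add a mean-zero correction to the linear-categorical temporal difference (TD) update, leaving its fixed point and the order of its cost per sample unchanged.
Without any realizability assumption, the resulting method reaches twice the usual approximation bound plus $\varepsilon$ after $O(dH^3/\varepsilon^2)+\widetilde O(H^2/\lm)$ samples.
When the fixed point consists of probability distributions, a second-order version estimates it with probability $1-\delta$ from $O(H^3(d+\log(1/\delta))/\varepsilon^2)$ samples.
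This bound has no eigenvalue, no burn-in and no dependence on the number of atoms, and it is minimax optimal up to a universal constant.
On the same class, the uncorrected algorithm can be worse by a factor of order $H$.
\end{abstract}

\section{Introduction}

The goal of distributional policy evaluation is the whole law of the discounted return of a policy \cite{bdm17,bdr23}.
Its basic algorithm is distributional TD learning.
In tabular problems, the sample complexity in the $1$-Wasserstein distance is known to be cubic in the effective horizon $H=(1-\gamma)^{-1}$ \cite{row24,pzz24}.

Less is known with function approximation.
Peng, Jin, Zhang and Zhang \cite{peng25} introduced linear-categorical TD learning (\LCTD) with $d$ features and $K+1$ atoms.
For $K\ge H$, their main theorem shows that the fixed point $\ts$ is learned to accuracy $\varepsilon\in(0,1)$ from
\begin{equation}\label{eq:old}
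\widetilde O\Big((\varepsilon^{-2}+\lm^{-1})\,H^2\lm^{-1}\big(\|\ts\|_{V_1}^2+1\big)\Big)
\end{equation}
samples.
Jin, Peng, Yang and Zhang \cite{jin25} removed the additive $\lm^{-1}$ by variance reduction, and theirs is the best published bound we know of.
The norm $\|\ts\|_{V_1}$ can be of order $H$ even when the fixed point consists of probability distributions, and the bound is then $H^4/(\lm\varepsilon^2)$.
A tabular problem with $d$ equally likely states needs only about $dH^3/\varepsilon^2$ samples, while $\lm^{-1}$ is at least $d$ and can be arbitrarily larger.
We therefore ask: \emph{can return distributions be learned with $d$ arbitrary features at the rate of a table with $d$ equally likely states?}

We show that they can, provided that the update is changed.
Under stationary sampling, the current state and the next state have the same law.
We use this fact to move the temporal difference from the estimated distribution function to the features, where it is controlled by the same quadratic form that drives convergence.

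\paragraph{Notation.}
We put $h=1-\gamma=1/H$.
The letters $c,C,C_0$ denote positive universal constants, $a\lesssim b$ means $a\le Cb$, and $\widetilde O$ hides logarithmic factors.
We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of $\R^d$, of $L^2[0,1]$ and of $L^2[0,1]^d$.
The pseudoinverse of a positive semi-definite (PSD) matrix $D$ is $D^+$.

\paragraph{Contributions.}
We work in the generative model of \cite[Theorem~4.1]{peng25}, with the same target and loss. All results hold for every $K\ge1$.
\begin{itemize}
\item A first-order method, \SC, has a guarantee that is at least as good as those of \cite{peng25,jin25} on every instance, up to a logarithm in the burn-in (Theorem~\ref{thm:l2}).
Its sample complexity for the true return distributions is $O(dH^3/\varepsilon^2)$ plus a term that does not depend on $\varepsilon$ (Corollary~\ref{cor:total}).
Compared with $H^4/(\lm\varepsilon^2)$, the leading term gains a factor $H/(d\lm)$.
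\item A second-order method, \SN, removes $\lm$ altogether (Theorem~\ref{thm:hp}).
For fixed points that consist of probability distributions, it attains the minimax sample complexity $\Theta(H^3(d+\log(1/\delta))/\varepsilon^2)$ (Theorem~\ref{thm:minimax}).
\item No sharper analysis of \LCTD{} can give these rates. Its mean squared error can be as large as $cdH^4/T$ on the same class (Theorem~\ref{thm:sep}).
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:back} fixes the setting and Section~\ref{sec:alg} defines the algorithms.
Section~\ref{sec:main} states the results and Section~\ref{sec:outline} the lemmas behind them.
Section~\ref{sec:concl} concludes.
Appendix~\ref{app:related} discusses related work and the origin of our tools.
The other appendices contain complete proofs.

\section{Backgrounds}\label{sec:back}

\subsection{Distributional Policy Evaluation}
Fix a policy $\pi$ in a Markov decision process (MDP) with Polish state and action spaces, rewards in $[0,1]$ and discount factor $\gamma\in(0,1)$.
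The induced chain has a unique stationary law $\mu$.
We observe independent copies of $\xi=(s,r,s')$, where $s\sim\mu$ and $(r,s')$ are the reward and next state under $\pi$.
In particular $s'\sim\mu$.
The law of the return from $s$ is $\eta^\pi(s)$.

We identify a signed measure $\nu$ of mass one on $[0,H]$ with its rescaled distribution function $F(x)=\nu([0,Hx])$, viewed in $L^2[0,1]$.
Probability measures correspond to the closed convex set $\cC$ of nondecreasing functions from $[0,1]$ to $[0,1]$.
The Cram\'er and $1$-Wasserstein distances are
\[
\ell_2=\sqrt H\,\|F-G\|,\qquad W_1=H\|F-G\|_{L^1}\le H\|F-G\|.
\]
For state-dependent objects, $\|\cdot\|_\mu$, $\ell_{2,\mu}$ and $W_{1,\mu}$ denote root mean squares over $s\sim\mu$.

Pushing a measure forward under $x\mapsto r+\gamma x$ acts on distribution functions by the affine map
\[
\cU_rF=U_rF+\mathbf 1_{[hr+\gamma,1]},\qquad
(U_rF)(x)=F\Big(\frac{x-hr}{\gamma}\Big)\mathbf 1\{hr\le x<hr+\gamma\}.
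\]
We have $\cU_r\cC\subset\cC$ and $\|U_rF\|^2=\gamma\|F\|^2$.
The distribution functions of $\eta^\pi$ satisfy the Bellman equation $F^\pi(s)=\E[\cU_rF^\pi(s')\mid s]$.

\subsection{Linear-Categorical TD Learning}
As in \cite{peng25}, the features $\phi(s)\in\R^d$ satisfy $\|\phi(s)\|\le1$, and $\Sigma=\E[\phi(s)\phi(s)^\top]$ has smallest eigenvalue $\lm>0$. We put
\[
\kappa=\sup_s\phi(s)^\top\Sigma^{-1}\phi(s),\qquad\text{so that}\qquad d\le\kappa\le\lm^{-1}.
\]
Let $\LK\subset L^2[0,1]$ consist of the functions that are constant on each cell $[k/K,(k+1)/K)$.
The categorical projection $\Pi_K$ is the orthogonal projection onto $\LK$, which averages over cells.
Let $u\in\LK\cap\cC$ equal $(k+1)/(K+1)$ on cell $k$.
A parameter is an element $\theta=(\theta_1,\dots,\theta_d)\in\LK^d$, that is, a $d\times K$ array. It defines
\[
f_\theta(s)=\sum_{i=1}^d\phi_i(s)\theta_i,\qquad F_\theta(s)=u+f_\theta(s),
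\]
and $\eta_\theta(s)$ is the signed measure on $\{kH/K\}_{k=0}^K$ with distribution function $F_\theta(s)$.
For $x\in\R^d$ and $G\in\LK$ let $x\otimes G=(x_iG)_{i\le d}$, so that $\ip{\phi(s)\otimes G}{v}=\ip{G}{f_v(s)}$.

In this notation, \LCTD{} is
\begin{equation}\label{eq:lctd}
\theta\gets\theta-\alpha g^0_\xi(\theta),\qquad
g^0_\xi(\theta)=\phi(s)\otimes\big[F_\theta(s)-\Pi_K\cU_rF_\theta(s')\big].
\end{equation}
Its output $\bar\theta_T$ is the average of the iterates numbered $T/2,\dots,T$, for even $T$.
The linear part of $g^0_\xi$ is $A_\xi v=\phi(s)\otimes[f_v(s)-\Pi_KU_rf_v(s')]$.
Its mean $\bar A$ is invertible (see \eqref{eq:energy} below), and the fixed point $\ts$ is defined by $\E g^0_\xi(\theta)=\bar A(\theta-\ts)$.
The loss and the norm used in \cite{peng25} are
\[
\cL(\theta)=W_{1,\mu}(\eta_\theta,\eta_{\ts}),\qquad \|\ts\|_{V_1}=H\|f_{\ts}\|_\mu .
\]
The approximation error $W_{1,\mu}(\eta^\pi,\eta_{\ts})$ is at most $\varepsilon_{\rm app}:=H\|F^\pi-F_{\ts}\|_\mu$.
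The approximation bound of \cite[Proposition~3.2]{peng25} is derived through this quantity, by showing $\varepsilon_{\rm app}\le H\min_\theta\ell_{2,\mu}(\eta^\pi,\eta_\theta)$.

\section{Stationarity-Corrected Linear-Categorical TD Learning}\label{sec:alg}

Let $\sP$ be the metric projection of $L^2[0,1]$ onto $\cC$, and let $\sR F=F-\sP F$.
Both maps are nonexpansive, because $\cC$ is closed and convex.
Since $\Pi_K\cC\subset\cC$, the map $\sP$ sends $\LK$ into $\LK$.
There it is isotonic regression followed by clipping to $[0,1]$, which takes $O(K)$ operations.
We replace the TD direction by
\begin{equation}\label{eq:g}
g_\xi(\theta)=g^0_\xi(\theta)+\phi(s')\otimes[\sP F_\theta(s')-u]-\phi(s)\otimes[\sP F_\theta(s)-u].
\end{equation}
As $s$ and $s'$ have the same law, $\E g_\xi(\theta)=\bar A(\theta-\ts)$. The fixed point is therefore unchanged.

\paragraph{The first-order method.}
Given a budget $T$, \SC{} sets $J=\lceil\log T\rceil$, $\alpha=1/256$ and $\theta^{(0)}=0$.
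For $j=1,\dots,J$ it puts $N_j=\lfloor\frac T4(\frac1J+2^{j-J-1})\rfloor$ and takes three steps.
\begin{enumerate}
\item Let $\hat g$ be the average of $g_\xi(\theta^{(j-1)})$ over $N_j$ new samples.
\item From $y_1=0$, run $y_{t+1}=y_t-\alpha(A_{\xi_t}y_t-\hat g)$ on $N_j$ further samples.
\item Set $\theta^{(j)}=\theta^{(j-1)}-N_j^{-1}\sum_{t=1}^{N_j}y_t$.
\end{enumerate}
The output is $\hat\theta_T=\theta^{(J)}$.
The method uses $\sum_j2N_j\le T$ samples, $O(dK)$ memory and $O(dK)$ operations per sample.
It needs no knowledge of $\lm$ or $\ts$.

\paragraph{The second-order method.}
For $G\in\LK$ define
\[
\Lambda_\xi(G)=\phi(s')\otimes(G-u)-\phi(s)\otimes(\Pi_K\cU_rG-u).
\]
If $F_\theta(s)$ and $F_\theta(s')$ lie in $\cC$, then $g_\xi(\theta)=\Lambda_\xi(F_\theta(s'))$.
For $B\ge1$, let $\cV_B$ be the set of $\theta$ such that, at every state, the absolute masses of $\eta_\theta(s)$ sum to at most $B$.
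It is compact and convex and contains $0$.
The set $\cV_1$ consists of the parameters that give probability distributions.

Let $\chi_0=1$ and $\chi_j(x)=\sqrt2\cos(\pi jx)$, $j\ge1$, be the cosine basis of $L^2[0,1]$.
For a parameter $v$ put $\hat v_j=(\ip{v_i}{\chi_j})_{i\le d}\in\R^d$.
For PSD matrices $D,S\in\R^{d\times d}$ define the quadratic form
\begin{equation}\label{eq:Q}
Q_{D,S}(v)=\sum_{j\ge0}\hat v_j^\top\big(w_j^{-1}D+hS\big)\hat v_j,\qquad w_j=1+\min\{h\pi^2j^2,H\}.
\end{equation}
Put $z_t=\phi(s_t)-\phi(s'_t)$, $D_t=\sum_{i\le t}i\,z_iz_i^\top$ and $S_t=\sum_{i\le t}i\,\phi(s_i)\phi(s_i)^\top$.
From here on, subscripts on $\theta$ index time. \SN{} starts from $\theta_1=0$ and iterates
\begin{equation}\label{eq:newton}
\theta_{t+1}=\operatorname*{argmin}_{\theta\in\cV_B}\Big\{60\,t\,\big\langle\Lambda_{\xi_t}(F_{\theta_t}(s_t')),\theta\big\rangle+Q_{D_t,S_t}(\theta-\theta_t)\Big\},
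\end{equation}
taking the minimizer of least norm.
The output is $\tilde\theta_T=\frac{2}{T(T+1)}\sum_{t\le T}t\,\theta_t$.

\begin{remark}[Comparison of the two methods]
Step \eqref{eq:newton} is a convex program whose constraints range over all feature vectors, so it can be expensive.
The role of \SN{} is to determine the statistical limit at every sample size.
\SC{} has the computational cost of TD learning, but needs a burn-in.
\end{remark}

\section{Non-Asymptotic Statistical Analysis}\label{sec:main}

Call an instance \emph{proper} if $\ts\in\cV_1$.
This is the case used in \cite[Remark~3]{peng25} to interpret $\|\ts\|_{V_1}$, and it does not require the features to represent $\eta^\pi$.
For a general instance we measure the departure from properness by
\[
\rho=H\|\sR F_{\ts}\|_\mu .
\]
Proper instances have $\rho=0$. Every instance has $\rho\le\varepsilon_{\rm app}$, because $F^\pi(s)\in\cC$.

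\subsection{\texorpdfstring{$L^2$}{L2} Convergence}

\begin{theorem}[$L^2$ Convergence]\label{thm:l2}
For every instance, every $K\ge1$ and every $T\ge3$ with $T\ge C(\kappa H^2+H/\lm)\log T$, the output of \SC{} satisfies
\[
\E[\cL(\hat\theta_T)^2]\lesssim\frac1T\min\Big\{dH^3+\kappa H^2\min\{\rho^2,H\},\ \ \kappa H^2\big(\|\ts\|_{V_1}^2+1\big)\Big\}.
\]
In particular, $\E[\cL(\hat\theta_T)^2]\lesssim dH^3/T$ on proper instances.
\end{theorem}

\begin{remark}[Comparison with existing rates]
Since $\kappa\le\lm^{-1}$, the second entry of the minimum recovers the bound $H^2(\|\ts\|_{V_1}^2+1)/(\lm\varepsilon^2)$ of \cite{jin25}, and hence \eqref{eq:old}.
The burn-in is $\widetilde O(H^2/\lm)$, which those bounds already contain when $\varepsilon\le1$.
The improvement lies in the first entry, where the conditioning of the features multiplies only the improper part of the fixed point.
\end{remark}

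That part is absorbed by the approximation error, which is present in any case.
The triangle inequality and $\rho\le\varepsilon_{\rm app}$ give the following result for all instances.

\begin{corollary}\label{cor:total}
Under the conditions of Theorem~\ref{thm:l2},
\[
\E^{1/2}\big[W_{1,\mu}^2(\eta^\pi,\eta_{\hat\theta_T})\big]\le\Big(1+C\sqrt{\kappa H^2/T}\Big)\varepsilon_{\rm app}+C\sqrt{dH^3/T}.
\]
Hence $O(dH^3/\varepsilon^2)+\widetilde O(\kappa H^2+H/\lm)$ samples suffice for error $2\varepsilon_{\rm app}+\varepsilon$. The second term does not depend on $\varepsilon$.
\end{corollary}

\subsection{Convergence with High Probability and without Burn-in}

\begin{theorem}[High-Probability Convergence]\label{thm:hp}
Fix any instance, any $K,B,T\ge1$ and any $\delta\in(0,1)$. Put
\[
\varepsilon_T=CB\sqrt{\frac{H^3\,(d+\log(1/\delta))}{T}}.
\]
With probability at least $1-\delta$, the output of \SN{} satisfies
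\[
W_{1,\mu}(\eta^\pi,\eta_{\tilde\theta_T})\le2H\min_{\theta\in\cV_B}\ell_{2,\mu}(\eta^\pi,\eta_\theta)+\varepsilon_T .
\]
If $\ts\in\cV_B$, then $\cL(\tilde\theta_T)\le\varepsilon_T$ on the same event.
\end{theorem}

The choice $B=1$ covers all proper instances and always returns probability distributions.

\subsection{Lower Bounds}

\begin{theorem}[Minimax Lower Bound]\label{thm:minimax}
Let $\gamma\ge1/2$, $d\ge2$, $K,T\ge1$ and $\delta\in(0,1/8]$.
For every estimator $\hat\eta$ based on $T$ samples, there is a proper instance on which, with probability greater than $\delta$,
\[
W_{1,\mu}^2(\hat\eta,\eta_{\ts})\ge c\min\Big\{H^2,\ \frac{H^3(d+\log(1/\delta))}{T}\Big\}.
\]
\end{theorem}

For $\varepsilon\le c'H$ with $c'$ a small universal constant, Theorems~\ref{thm:hp} and~\ref{thm:minimax} show that the minimax sample complexity over proper instances is $\Theta(H^3(d+\log(1/\delta))/\varepsilon^2)$.
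The uncorrected update does not attain this rate.

\begin{theorem}[Suboptimality of \LCTD]\label{thm:sep}
For $\gamma\ge1/2$ and $d\ge4$ there are an MDP and features with the following property.
For every $K\ge1$ the instance is proper, and for every step size $\alpha\in(0,1]$ and every fixed initial point, \LCTD{} satisfies
\[
\liminf_{T\to\infty}\,T\,\E[\cL(\bar\theta_T)^2]\ge\frac{(d-3)H^4}{144}.
\]
\end{theorem}

\begin{remark}[Instance-wise optimality]
Jin et al.\ \cite{jin25} give an asymptotic lower bound that matches the leading term of \LCTD.
By Theorems~\ref{thm:l2} and~\ref{thm:sep}, the TD covariance is no longer a lower bound once the estimator may use the fact that the sampling law is stationary for the unknown kernel.
The gain is not confined to a single instance, since $\rho$ stays near zero under small perturbations of the example.
\end{remark}

\section{Proof Outlines}\label{sec:outline}

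This section states the lemmas behind the upper bounds.
They are proved in Appendix~\ref{app:lemmas}, and the theorems in Appendix~\ref{app:theorems}.

\subsection{The Energy Form}
For a square-integrable map $f$ from states to $L^2[0,1]$, put $\nabla f=f(s)-U_rf(s')$.
Expanding the square, and using $s'\sim\mu$ and $\|U_rG\|^2=\gamma\|G\|^2$, gives
\begin{equation}\label{eq:energy}
\cE(f):=\E\ip{f(s)}{\nabla f}=\tfrac12\E\|\nabla f\|^2+\tfrac h2\|f\|_\mu^2 .
\end{equation}
For a parameter $v$ we write $\cE(v)=\cE(f_v)=\ip{v}{\bar Av}$.
This is a positive definite quadratic form, and $\|g\|_*=\sup_{v\ne0}\ip gv/\sqrt{\cE(v)}$ is its dual Hilbert norm.
Since $\|f_v\|_\mu^2=\int_0^1v(x)^\top\Sigma v(x)\,dx$, identity \eqref{eq:energy} yields
\begin{align}
W_{1,\mu}^2(\eta_{\theta+v},\eta_\theta)&\le2H^3\cE(v), & \|v\|^2&\le2H\lm^{-1}\cE(v),\label{eq:c1}\\
\|\phi(s)\otimes G\|_*^2&\le2H\kappa\|G\|^2, & \E\|A_\xi v\|^2&\le2\cE(v).\label{eq:c2}
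\end{align}
The aim is thus an error of energy $O(d/T)$, which calls for noise of squared dual norm $O(d)$.

\begin{lemma}\label{lem:basic}
For $G\in\cC$ and $r\in[0,1]$, we have $\|G-\cU_rG\|^2\le h$ and $\|\Pi_K\cU_ru-u\|\le2h$. Moreover $\cE(\ts)\le8h$.
\end{lemma}

\subsection{Key Steps in the Proofs}

\paragraph{Moving the difference to the features.}
The corrected direction satisfies
\begin{equation}\label{eq:parts}
\ip{\Lambda_\xi(G)}{v}=\ip{f_v(s')-f_v(s)}{G-u}+\ip{f_v(s)}{G-\cU_rG}.
\end{equation}
The second term is small by Lemma~\ref{lem:basic}.
The first contains $f_v(s)-f_v(s')$, whereas the energy controls $f_v(s)-U_rf_v(s')$, and $U_r$ is far from the identity in operator norm.
We use a weaker norm in which $U_r$ is close to the identity, and in whose dual all distribution functions are still bounded.
With the weights of \eqref{eq:Q}, let
\[
\|G\|_\pm^2=\sum_{j\ge0}w_j^{\pm1}\ip{G}{\chi_j}^2 .
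\]

\begin{lemma}\label{lem:norms}
For $G\in\cC$, $f\in L^2[0,1]$ and $r\in[0,1]$, we have $\|G-u\|_+^2\le7$ and $\|f-U_rf\|_-^2\le7h\|f\|^2$.
\end{lemma}

As a result, the noise is governed by leverage scores in $\R^d$, although the parameter has $dK$ coordinates.
Put $z=\phi(s)-\phi(s')$ and
\[
m_\xi(v)=Q_{zz^\top,\,\phi(s)\phi(s)^\top}(v)=\|f_v(s)-f_v(s')\|_-^2+h\|f_v(s)\|^2 .
\]

\begin{lemma}\label{lem:self}
For every $v$ we have $\E\,m_\xi(v)\le30\,\cE(v)$.
Let $G\in\LK$ correspond to a signed measure whose absolute masses sum to at most $B$.
If $z$ and $\phi(s)$ lie in the ranges of the PSD matrices $D$ and $S$ respectively, then
\[
\ip{\Lambda_\xi(G)}{v}^2\le B^2\big(7z^\top D^+z+\phi(s)^\top S^+\phi(s)\big)\,Q_{D,S}(v).
\]
In particular, $\ip{\Lambda_\xi(G)}{v}^2\le8B^2m_\xi(v)$.
\end{lemma}

Theorem~\ref{thm:hp} follows from this lemma, an online Newton inequality and a bound on sums of leverage scores (Lemma~\ref{lem:lev}).

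\paragraph{Controlling the improper part.}
The iterates of \SC{} are unconstrained. Substituting $F_\theta=\sP F_\theta+\sR F_\theta$ in \eqref{eq:g} gives
\begin{equation}\label{eq:split}
g_\xi(\theta)=\Lambda_\xi(\sP F_\theta(s'))+\phi(s)\otimes\Pi_K\nabla(\sR F_\theta).
\end{equation}
Lemma~\ref{lem:self} handles the first term.
For the second we show that isotonic projection commutes with $\cU_r$.

\begin{lemma}\label{lem:var}
Let $\sigma^2=\min\{d+h\kappa\min\{\rho^2,H\},\ h\kappa(\|\ts\|_{V_1}^2+1)\}$. For every $\theta$,
\[
\E\|g_\xi(\theta)\|_*^2\le C_0\big(\sigma^2+\kappa H^2\,\cE(\theta-\ts)\big).
\]
\end{lemma}

Each epoch of \SC{} then divides the expected energy of the error by four and adds $O(\sigma^2/N_j)$. This gives Theorem~\ref{thm:l2}.

\section{Conclusions}\label{sec:concl}
A mean-zero correction lets linear-categorical TD learning reach the rate $dH^3/\varepsilon^2$ with arbitrary features and any number of atoms.
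For proper fixed points this rate is minimax optimal at every sample size, and the original update can miss it by a factor of order $H$.
Our results concern independent stationary transitions, and the sharp rate along a single trajectory is not addressed here.
We also do not claim that the burn-in or the $\rho$-term in Theorem~\ref{thm:l2} is optimal.

\begin{thebibliography}{99}\small
\bibitem{aden23} I. Aden-Ali, Y. Cherapanamjeri, A. Shetty and N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. \emph{FOCS}, 2023.
\bibitem{azar13} M. G. Azar, R. Munos and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning}, 91, 2013.
\bibitem{bdm17} M. G. Bellemare, W. Dabney and R. Munos. A distributional perspective on reinforcement learning. \emph{ICML}, 2017.
\bibitem{bdr23} M. G. Bellemare, W. Dabney and M. Rowland. \emph{Distributional Reinforcement Learning}. MIT Press, 2023.
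\bibitem{bert11} D. P. Bertsekas. Temporal difference methods for general projected equations. \emph{IEEE Trans. Automatic Control}, 56, 2011.
\bibitem{dk12} P. Dellaportas and I. Kontoyiannis. Control variates for estimation based on reversible Markov chain Monte Carlo samplers. \emph{J. Royal Statistical Society B}, 74, 2012.
\bibitem{fw02} J. Forster and M. K. Warmuth. Relative expected instantaneous loss bounds. \emph{J. Computer and System Sciences}, 64, 2002.
\bibitem{hak07} E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 69, 2007.
\bibitem{jin25} K. Jin, Y. Peng, J. Yang and Z. Zhang. Accelerated distributional temporal difference learning with linear function approximation. arXiv:2511.12688, 2025.
\bibitem{kt08} S. M. Kakade and A. Tewari. On the generalization ability of online strongly convex programming algorithms. \emph{NeurIPS}, 2008.
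\bibitem{kha21} K. Khamaru, A. Pananjady, F. Ruan, M. J. Wainwright and M. I. Jordan. Is temporal difference learning optimal? An instance-dependent analysis. \emph{SIAM J. Mathematics of Data Science}, 3, 2021.
\bibitem{kb26} Z. Kobeissi and \'E. Berthier. Fast and robust convergence rate for TD(0) with linear function approximation, universal learning steps and i.i.d.\ samples. arXiv:2606.05967, 2026.
\bibitem{lsb12} S. Lacoste-Julien, M. Schmidt and F. Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.
\bibitem{li24} G. Li, W. Wu, Y. Chi, C. Ma, A. Rinaldo and Y. Wei. High-probability sample complexities for policy evaluation with linear function approximation. \emph{IEEE Trans. Information Theory}, 70, 2024.
\bibitem{llp23} T. Li, G. Lan and A. Pananjady. Accelerated and instance-optimal policy evaluation with linear function approximation. \emph{SIAM J. Mathematics of Data Science}, 5, 2023.
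\bibitem{lo21} R. Liu and A. Olshevsky. Temporal difference learning as gradient splitting. \emph{ICML}, 2021.
\bibitem{oll18} Y. Ollivier. Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869, 2018.
\bibitem{ps26} H.-R. Pan and B. Sch\"olkopf. On the variance of temporal difference learning and its reduction using control variates. arXiv:2606.20357, 2026.
\bibitem{peng25} Y. Peng, K. Jin, L. Zhang and Z. Zhang. A finite sample analysis of distributional TD learning with linear function approximation. arXiv:2502.14172, 2025.
\bibitem{pzz24} Y. Peng, L. Zhang and Z. Zhang. Statistical efficiency of distributional temporal difference learning. \emph{NeurIPS}, 2024.
\bibitem{row24} M. Rowland, L. K. Wenliang, R. Munos, C. Lyle, Y. Tang and W. Dabney. Near-minimax-optimal distributional reinforcement learning with a generative model. \emph{NeurIPS}, 2024.
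\bibitem{sam24} S. Samsonov, D. Tiapkin, A. Naumov and E. Moulines. Improved high-probability bounds for the temporal difference learning algorithm via exponential stability. \emph{COLT}, 2024.
\bibitem{tsy09} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\end{thebibliography}

\appendix

\section{Related Work}\label{app:related}

\paragraph{TD Learning with Linear Features.}
The model, the fixed point and the loss come from \cite{peng25}. That paper and \cite{jin25} are the closest earlier work.
Their scalar counterparts are \cite{sam24} and \cite{llp23}.
For value functions, Li et al.\ \cite{li24} obtain a leading term of order $\kappa H^4/\varepsilon^2$ when the values are of order $H$.
Kobeissi and Berthier \cite{kb26} prove an eigenvalue-free bound for scalar TD.
Its variance term is of order $dH^2\sigma_0^2/T$, where $\sigma_0^2$ is the largest conditional second moment of the TD error and can be of order $H^2$.
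Its bias term depends on the Euclidean norm of the initial error.
Lower bounds of order $dH^3/\varepsilon^2$ for values go back to \cite{azar13}; see also \cite{li24}.
Theorem~\ref{thm:minimax} is a routine adaptation, included to cover our sampling model and the dependence on $\delta$.

\paragraph{Stochastic Approximation and Online Learning.}
The scalar form of \eqref{eq:energy} appears in \cite{oll18,lo21}.
Control variates that have mean zero by stationarity are classical in Markov chain simulation \cite{dk12}, and other control variates for TD are studied in \cite{ps26}.
The epochs of \SC{} follow variance-reduced TD \cite{kha21,llp23,jin25}.
Update \eqref{eq:newton} adapts the online Newton step \cite{hak07}, with the linear weights of \cite{lsb12}.
Its analysis uses a martingale argument in the style of \cite{kt08}, exchangeability of leverage scores as in \cite{fw02}, reverse conditioning as in \cite{aden23}, and the variational inequality form of constrained TD \cite{bert11}.
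What we add is the isotonic correction \eqref{eq:g}, the geometry \eqref{eq:Q}, the noise bounds of Lemmas~\ref{lem:norms}--\ref{lem:var} and the example in Theorem~\ref{thm:sep}.

\section{Omitted Proofs in Section~\ref{sec:main}}\label{app:theorems}

\subsection{Proof of Theorem~\ref{thm:l2}}
Consider epoch $j$ and condition on the earlier epochs.
Write $N=N_j$, $\Delta=\theta^{(j-1)}-\ts$, $y^\star=\bar A^{-1}\hat g$ and $e=\Delta-y^\star$.
If the constant in the condition on $T$ is large enough, then
\[
N\ge\max\{2^{15}H/\lm,\ 24C_0\kappa H^2,\ 2^{j-J-4}T\}.
\]

\paragraph{The batch.}
We have $\cE(e)=\ip{e}{\bar Ae}\le\sqrt{\cE(e)}\,\|\bar Ae\|_*$.
Also, $\bar Ae=\bar A\Delta-\hat g$ is an average of $N$ independent centered vectors.
By Lemma~\ref{lem:var},
\begin{equation}\label{eq:batch}
\E\,\cE(e)\le\E\|\bar Ae\|_*^2\le\frac{C_0\sigma^2}{N}+\frac{\cE(\Delta)}{24}.
\end{equation}

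\paragraph{The inner loop.}
Condition also on $\hat g$, and let $x_t=y_t-y^\star$.
Then $x_{t+1}=x_t-\alpha[A_{\xi_t}x_t+(A_{\xi_t}-\bar A)y^\star]$. By \eqref{eq:c2},
\[
\E\|x_{t+1}\|^2\le\E\|x_t\|^2-2\alpha\,\E\,\cE(x_t)+4\alpha^2\big(\E\,\cE(x_t)+\cE(y^\star)\big).
\]
Sum over $t\le N$, and use $4\alpha\le1$, $x_1=-y^\star$ and the convexity of $\cE$.
By \eqref{eq:c1}, the average $\bar x=N^{-1}\sum_{t\le N}x_t$ satisfies
\[
\E\,\cE(\bar x)\le\frac{\|y^\star\|^2}{\alpha N}+4\alpha\,\cE(y^\star)
\le\Big(\frac{512H}{\lm N}+\frac1{64}\Big)\cE(y^\star)\le\frac{\cE(y^\star)}{32}.
\]

\paragraph{The recursion.}
We have $\theta^{(j)}-\ts=e-\bar x$ and $\cE(y^\star)\le2\cE(\Delta)+2\cE(e)$. With \eqref{eq:batch}, this gives
\[
\E\,\cE(\theta^{(j)}-\ts)\le\tfrac18\cE(\Delta)+3\,\E\,\cE(e)\le\tfrac14\cE(\Delta)+\frac{3C_0\sigma^2}{N_j}.
\]
Lemma~\ref{lem:basic} gives $\cE(\theta^{(0)}-\ts)\le8h$, and $h\le\sigma^2$ because $\kappa\ge d\ge1$.
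Since $4^{-J}\le1/T$,
\[
\E\,\cE(\hat\theta_T-\ts)\le\frac{8\sigma^2}{T}+\sum_{j=1}^J4^{j-J}\,\frac{48C_0\sigma^2\,2^{J-j}}{T}\le\frac{(8+96C_0)\sigma^2}{T}.
\]
The theorem follows from \eqref{eq:c1}. \qed

\subsection{Proof of Theorem~\ref{thm:hp}}

\paragraph{The constrained fixed point.}
Choose $\theta^B\in\cV_B$ such that
\begin{equation}\label{eq:vi}
\ip{\bar A(\theta^B-\ts)}{\theta-\theta^B}\ge0\qquad\text{for all }\theta\in\cV_B.
\end{equation}
If $\ts\in\cV_B$, take $\theta^B=\ts$.
Otherwise take a fixed point of the map that sends $\theta$ to the projection of $\theta-\bar A(\theta-\ts)$ onto $\cV_B$. It exists by Brouwer's theorem.

Fix $\theta\in\cV_B$, and let $e=F_{\theta^B}-F^\pi$ and $p=F_\theta-F^\pi$.
By the Bellman equation, \eqref{eq:vi} reads $\E\ip{\nabla e}{p(s)-e(s)}\ge0$.
By \eqref{eq:energy}, $\cE(e)\le\sqrt{2\cE(e)}\,\|p\|_\mu$, so $\|e\|_\mu^2\le2H\cE(e)\le4H\|p\|_\mu^2$. Therefore
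\[
W_{1,\mu}(\eta^\pi,\eta_{\theta^B})\le2H\min_{\theta\in\cV_B}\ell_{2,\mu}(\eta^\pi,\eta_\theta).
\]
In view of \eqref{eq:c1}, both claims follow once we show that, with probability at least $1-\delta$,
\begin{equation}\label{eq:goal}
\cE(\tilde\theta_T-\theta^B)\lesssim B^2(d+\log(1/\delta))/T.
\end{equation}

\paragraph{A pathwise inequality.}
Write $\Delta_t=\theta_t-\theta^B$, $v_t=\theta_{t+1}-\theta_t$ and $\Lambda_t=\Lambda_{\xi_t}(F_{\theta_t}(s'_t))$. Put
\[
M_t=Q_{D_t,S_t}=\sum_{i\le t}i\,m_{\xi_i},\qquad L_t=7z_t^\top D_t^+z_t+\phi(s_t)^\top S_t^+\phi(s_t).
\]
The first-order condition for \eqref{eq:newton}, tested at $\theta^B$, is
\[
60t\ip{\Lambda_t}{\Delta_{t+1}}\le M_t(\Delta_t)-M_t(\Delta_{t+1})-M_t(v_t).
\]
Lemma~\ref{lem:self} gives $\ip{\Lambda_t}{v_t}^2\le B^2L_tM_t(v_t)$, and hence $-60t\ip{\Lambda_t}{v_t}-M_t(v_t)\le900B^2t^2L_t$. Thus
\[
60t\ip{\Lambda_t}{\Delta_t}\le M_t(\Delta_t)-M_t(\Delta_{t+1})+900B^2t^2L_t .
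\]
Sum over $t$, using $M_t-M_{t-1}=t\,m_{\xi_t}$ and $M_0=0$. This gives
\begin{equation}\label{eq:regret}
\sum_{t\le T}tX_t\le15B^2\sum_{t\le T}t^2L_t,\qquad X_t:=\ip{\Lambda_t}{\Delta_t}-\tfrac1{60}m_{\xi_t}(\Delta_t).
\end{equation}

\paragraph{Concentration.}
Let $\cF_t=\sigma(\xi_1,\dots,\xi_t)$.
By stationarity, $\E[\Lambda_t\mid\cF_{t-1}]=\bar A(\theta_t-\ts)$.
So \eqref{eq:vi} and Lemma~\ref{lem:self} give $\E[X_t\mid\cF_{t-1}]\ge\cE(\Delta_t)/2$.

For $\theta\in\cV_B$, the function $F_\theta(s)$ takes values in $[(1-B)/2,(1+B)/2]$.
Hence $\|f_{\Delta_t}(s)\|\le B$ at every state, and $m_{\xi_t}(\Delta_t)\le5B^2$.
By Lemma~\ref{lem:self},
\[
|X_t|\le3B\sqrt{m_{\xi_t}(\Delta_t)}\le7B^2,\qquad\E[X_t^2\mid\cF_{t-1}]\le270B^2\cE(\Delta_t).
\]
Put $\beta_t=t/(1080B^2T)$.
Since $\exp(-x)\le1-x+x^2$ for $|x|\le1$, we get
\[
\E[\exp(-\beta_tX_t)\mid\cF_{t-1}]\le\exp(-\beta_t\cE(\Delta_t)/4).
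\]
It follows that $\E\exp\sum_{t\le T}\beta_t(\cE(\Delta_t)/4-X_t)\le1$.
By Markov's inequality, with probability at least $1-\delta/3$,
\[
\sum_{t\le T}t\,\cE(\Delta_t)\le4\sum_{t\le T}tX_t+4320B^2T\log(3/\delta).
\]
Apply Lemma~\ref{lem:lev} to $(z_t)$ and to $(\phi(s_t))$.
With probability at least $1-2\delta/3$, we have $\sum_{t\le T}t^2L_t\le128T(4d+\log(3/\delta))$.
Together with \eqref{eq:regret}, these bounds give $\sum_{t\le T}t\,\cE(\Delta_t)\lesssim B^2T(d+\log(1/\delta))$.
Convexity of $\cE$ now yields \eqref{eq:goal}. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}
Both lower bounds use the following facts.
The mean of the measure with distribution function $F$ is $\mathrm m(F)=H(1-\int_0^1F)$. Hence
\begin{equation}\label{eq:mean}
\mathrm m(\Pi_K\cU_rF)=r+\gamma\,\mathrm m(F),\qquad W_1(F,G)\ge|\mathrm m(F)-\mathrm m(G)|.
\end{equation}
On a finite chain, the map $F\mapsto\E[\Pi_K\cU_rF(s')\mid s]$ is a $\sqrt\gamma$-contraction in the norm $\max_s\|F(s)\|$, and it preserves membership in $\cC\cap\LK$.
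With one-hot features its fixed point is $F_{\ts}$.
Such instances are therefore proper, and by \eqref{eq:mean} the means of $\eta_{\ts}$ are the values $V^\pi$.

\paragraph{The instances.}
Let $n=\lfloor d/2\rfloor$, $\omega\in\{0,1\}^n$ and $\tau\in(0,1]$.
The states are the pairs $(i,b)$ with $1\le i\le n$ and $b=\pm1$, where the reward is $(1+b)/2$.
If $d$ is odd, there is one more state, with reward $1/2$. The features are one-hot.

From any state, the chain jumps to a uniformly chosen state with probability $h/2$.
From $(i,b)$ it flips to $(i,-b)$ with probability $h(1+\tau\omega_i)/4$.
Otherwise it stays.
The kernel is symmetric and irreducible, so $\mu$ is uniform for every $\omega$.
Solving the Bellman equation gives
\[
V^\pi(i,b)=\frac H2+\frac{bH}{2(1+\gamma+\gamma\tau\omega_i/2)} .
\]
Changing $\omega_i$ changes this value by at least $H\tau/40$.
So if $\omega$ and $\omega'$ differ in at least $n/8$ coordinates, their fixed points are at $W_{1,\mu}$-distance at least $cH\tau$.
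An estimator whose error is less than half this distance distinguishes them.

A transition is determined by the choice among jumping, flipping and staying.
Flipping has probability at least $h/4$, and staying at least $1/2$.
Bounding the Kullback--Leibler divergence by the $\chi^2$-divergence, the laws of $T$ samples under any two instances satisfy
\[
\mathrm{KL}\le T(h\tau/4)^2(4/h+2)\le Th\tau^2/2=:I.
\]

\paragraph{Testing.}
We use three standard facts \cite[Chapter~2]{tsy09}.
\begin{itemize}
\item A test between two laws with divergence at most $I$ errs with probability at least $\exp(-I)/4$ under one of them.
\item A test among $M$ laws with pairwise divergence at most $I$ errs with probability at least $1-(I+\log2)/\log M$ under one of them.
\item For $n\ge8$, the cube $\{0,1\}^n$ contains at least $2^{n/8}$ points at pairwise Hamming distance at least $n/8$.
\end{itemize}
Take the two constant vectors $\omega$ and $\tau^2=\min\{1,2H\log(1/(5\delta))/T\}$.
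The error probability is at least $5\delta/4$.
Since $\log(1/(5\delta))\ge\frac15\log(1/\delta)$, this proves the bound with $\log(1/\delta)$ in place of $d+\log(1/\delta)$.
That suffices when $n<32$.

If $n\ge32$, take the packing and $\tau^2=\min\{1,nH(\log2)/(16T)\}$.
The error probability is at least $1/2$, which proves the bound with $d$ in place of $d+\log(1/\delta)$.
The larger of the two bounds gives the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:sep}}

\paragraph{The instance.}
Let $n=d-2$, $q_0=\gamma$ and $q_1=\dots=q_n=h/n$.
The states are the pairs $(i,b)$ with $0\le i\le n$ and $b=\pm1$.
With probability $\gamma$ we set $i'=i$, and otherwise we draw $i'$ from $q$.
Independently, $b'=b$ if $i=0$, and $b'$ is a fresh uniform sign if $i\ge1$.
The reward is $r=(1+b')/2$.
The features are $\phi(i,b)=(\mathbf e_i,b)/\sqrt2\in\R^d$, where $\mathbf e_0,\dots,\mathbf e_n$ is the standard basis of $\R^{n+1}$.
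The chain is irreducible. Under $\mu$, the index $i$ has law $q$ and $b$ is an independent uniform sign.
Also, $\E[b'\mid b]=\gamma b$.

\paragraph{The instance is proper.}
Let $G_{\pm1}\in\cC\cap\LK$ solve the two-state equation $G_b=\E[\Pi_K\cU_rG_{b'}\mid b]$.
The map $(i,b)\mapsto G_b$ has the form $F_\theta$.
Its residual $G_b-\Pi_K\cU_rG_{b'}$ has mean zero given $b$.
The residual is a function of $b$ minus a function of $b'$, and each of these signs is uniform given $i$.
So it also has mean zero given $i$.
It is therefore orthogonal to every feature, and $F_{\ts}(i,b)=G_b$.
By \eqref{eq:mean},
\[
\mathrm m(G_b)=\frac H2+bv,\qquad v=\frac{\gamma}{2(1-\gamma^2)}\ge\frac H6 .
\]

\paragraph{The means of the iterates.}
Write the mean of the $t$-th iterate of \eqref{eq:lctd} at $(i,b)$ as $H/2+a_t(i)+bv_t$.
Let $(i,b,i',b')$ be the $t$-th sample, and let $\cF_t$ be generated by the first $t$ samples. By \eqref{eq:mean},
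\begin{gather*}
a_t(k)=a_{t-1}(k)+\tfrac\alpha2\mathbf 1\{i=k\}Z_t,\qquad v_t=v_{t-1}+\tfrac\alpha2\,bZ_t,\\
Z_t=\gamma a_{t-1}(i')-a_{t-1}(i)+b'(\tfrac12+\gamma v_{t-1})-bv_{t-1}.
\end{gather*}
Since $\E[bZ_t\mid\cF_{t-1}]=(1-\gamma^2)(v-v_{t-1})$, we have $\E v_t\to v$.

Fix a unit vector $x\in\R^{n+1}$ with $x_0=0$ and $\sum_kx_k=0$.
Put $y_t=\sum_kx_ka_t(k)$ and $\beta=(1-\gamma^2)h/n$.
Then $\E[x_iZ_t\mid\cF_{t-1}]=-\beta y_{t-1}$, so
\[
y_t=(1-\alpha\beta/2)\,y_{t-1}+\tfrac\alpha2\zeta_t,\qquad\zeta_t=x_iZ_t+\beta y_{t-1},
\]
and the $\zeta_t$ are martingale differences.
Given $(i,i',b')$ with $i\ge1$, the sign $b$ is uniform.
Hence $\E\zeta_t^2\ge(h/n)\E v_{t-1}^2\ge(h/n)(v^2-o(1))$.

For $T/2\le t\le3T/4$, the coefficient of $\zeta_t$ in the tail average $\bar y_T$ is
\[
\frac{1-(1-\alpha\beta/2)^{T-t+1}}{\beta(T/2+1)}=\frac{2+o(1)}{\beta T},
\]
uniformly in $t$.
By orthogonality of martingale differences, $\liminf_TT\,\E\bar y_T^2\ge(h/n)v^2/\beta^2$.

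By \eqref{eq:mean}, $\cL(\bar\theta_T)^2\ge(h/n)\sum_{k\ge1}\bar a_T(k)^2$, where $\bar a_T$ is the tail average of the $a_t$.
The admissible vectors $x$ span a space of dimension $n-1$. Summing over an orthonormal basis of it gives
\[
\liminf_{T\to\infty}T\,\E[\cL(\bar\theta_T)^2]\ge(n-1)\frac{(h/n)^2v^2}{\beta^2}=\frac{(d-3)v^2}{(1-\gamma^2)^2}\ge\frac{(d-3)H^4}{144}.
\]
This proves the theorem. \qed

\section{Omitted Proofs in Section~\ref{sec:outline}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:basic}}
The map $x\mapsto hr+\gamma x$ moves each point of $[0,1]$ by $h|r-x|\le h$.
Thus $\|G-\cU_rG\|_{L^1}\le h$.
Since $|G-\cU_rG|\le1$ pointwise, the first claim follows.

The function $u$ is the distribution function of the uniform law on $\{k/K\}_{k=0}^K$. So
\[
|\cU_ru-u|(x)\le\frac{\#\{k\in\mathbb Z:|x-k/K|\le h\}}{K+1}.
\]
The count has period $1/K$ and average $2hK$ on each cell. This gives the second claim.

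Finally, $\ip{\E g^0_\xi(\ts)}{\ts}=0$ implies
\[
\cE(\ts)=\E\ip{f_{\ts}(s)}{\Pi_K\cU_ru-u}\le2h\|f_{\ts}\|_\mu\le2h\sqrt{2H\cE(\ts)}.
\]
Hence $\cE(\ts)\le8h$. \qed

\subsection{Proof of Lemma~\ref{lem:norms}}
For $G\in\cC$ and $j\ge1$, integration by parts gives $|\ip G{\chi_j}|\le\sqrt2/(\pi j)$. The same holds for $u$.
As $\|G-u\|\le1$,
\[
\|G-u\|_+^2\le1+8\sum_{j\ge1}\min\Big\{h,\frac{H}{\pi^2j^2}\Big\}
\le1+8\int_0^\infty\min\Big\{h,\frac H{\pi^2x^2}\Big\}dx=1+\frac{16}\pi<7 .
\]

For the second claim, let $\varphi$ be a finite linear combination of the $\chi_j$.
The adjoint of $U_r$ is $(U_r^*\varphi)(y)=\gamma\varphi(hr+\gamma y)$.
By the Cauchy--Schwarz inequality,
\[
|\varphi(y)-\varphi(hr+\gamma y)|^2\le h\int_0^1\mathbf 1\{|x-y|\le h\}\,\varphi'(x)^2\,dx .
\]
The integral of the right side over $y$ is at most $2h^2\|\varphi'\|^2$. Therefore
\[
\|\varphi-U_r^*\varphi\|^2\le\big(h\|\varphi\|+\sqrt2h\|\varphi'\|\big)^2
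\le3h\big(\|\varphi\|^2+h\|\varphi'\|^2\big)=3h\sum_j(1+h\pi^2j^2)\ip\varphi{\chi_j}^2 .
\]
Since $\ip{f-U_rf}{\varphi}=\ip f{\varphi-U_r^*\varphi}$, duality gives
\[
\sum_j\frac{\ip{f-U_rf}{\chi_j}^2}{1+h\pi^2j^2}\le3h\|f\|^2 .
\]
To conclude, use $w_j^{-1}\le(1+h\pi^2j^2)^{-1}+h$ and $\|f-U_rf\|^2\le4\|f\|^2$. \qed

\subsection{Proof of Lemma~\ref{lem:self}}
Write $f=f_v$. We have $f(s)-f(s')=\nabla f-(f(s')-U_rf(s'))$ and $\|\cdot\|_-\le\|\cdot\|$.
By Lemma~\ref{lem:norms} and \eqref{eq:energy},
\[
\E\,m_\xi(v)\le2\,\E\|\nabla f\|^2+15h\|f\|_\mu^2\le30\,\cE(v).
\]
If $G\in\cC\cap\LK$, then \eqref{eq:parts} and Lemmas~\ref{lem:basic} and~\ref{lem:norms} give
\[
|\ip{\Lambda_\xi(G)}v|\le\sqrt7\,\|f(s)-f(s')\|_-+\sqrt h\,\|f(s)\| .
\]
In general, the Jordan decomposition gives $G=aG_1-bG_2$ with $G_1,G_2\in\cC\cap\LK$, $a,b\ge0$, $a-b=1$ and $a+b\le B$.
As $\Lambda_\xi$ is affine, the same bound holds with an extra factor $B$.

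Since $z$ lies in the range of $D$, we have $(z^\top\hat v_j)^2\le(z^\top D^+z)\,\hat v_j^\top D\hat v_j$, and likewise for $\phi(s)$ and $S$. Hence
\[
\|f(s)-f(s')\|_-^2\le z^\top D^+z\sum_jw_j^{-1}\hat v_j^\top D\hat v_j,\qquad
\|f(s)\|^2\le\phi(s)^\top S^+\phi(s)\sum_j\hat v_j^\top S\hat v_j .
\]
The Cauchy--Schwarz inequality gives the stated bound.
The last claim is the case $D=zz^\top$, $S=\phi(s)\phi(s)^\top$. \qed

\subsection{Proof of Lemma~\ref{lem:var}}
Let $\Delta=\theta-\ts$. Apply Lemma~\ref{lem:self} with $B=1$, $D=\E[zz^\top]$ and $S=\Sigma$.
Almost surely $z$ lies in the range of $D$.
Each of $z^\top D^+z$ and $\phi(s)^\top\Sigma^{-1}\phi(s)$ has mean at most $d$, and $Q_{D,S}=\E\,m_\xi\le30\,\cE$.
Hence $\E\|\Lambda_\xi(\sP F_\theta(s'))\|_*^2\le240d$.
By \eqref{eq:split} and \eqref{eq:c2},
\begin{equation}\label{eq:var1}
\E\|g_\xi(\theta)\|_*^2\le480d+4H\kappa\,\E\|\nabla(\sR F_\theta)\|^2 .
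\end{equation}
We bound the last expectation in two ways.
First, $\sR$ is nonexpansive, so
\[
\E\|\nabla(\sR F_\theta)\|^2\le4\|\sR F_\theta\|_\mu^2\le8h^2\rho^2+8\|f_\Delta\|_\mu^2\le8h^2\rho^2+16H\cE(\Delta).
\]

Second, let $F\in L^2[0,1]$ and $G\in\cC$. The function $G(hr+\gamma\,\cdot)$ lies in $\cC$.
Restricting the integral to $[hr,hr+\gamma]$ gives
\[
\|\cU_rF-G\|^2\ge\gamma\|F-G(hr+\gamma\,\cdot)\|^2\ge\gamma\|\sR F\|^2,
\]
with equality at $G=\cU_r\sP F\in\cC$.
Thus $\sP\cU_rF=\cU_r\sP F$, and so $\sR\,\cU_rF=U_r\sR F$. It follows that
\[
\|\nabla(\sR F_\theta)\|=\|\sR F_\theta(s)-\sR\,\cU_rF_\theta(s')\|\le\|F_\theta(s)-\cU_rF_\theta(s')\|=\|\nabla f_{\ts}+\nabla f_\Delta+u-\cU_ru\|.
\]
By \eqref{eq:energy} and Lemma~\ref{lem:basic}, the second moment of this quantity is at most $51h+6\cE(\Delta)$.
Inserting the two bounds in \eqref{eq:var1} proves the lemma for the first entry of $\sigma^2$.

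For the second entry, $\sP u=u$ gives $\|\sP F_\theta(s)-u\|\le\|f_\theta(s)\|$ at every state.
By \eqref{eq:g}, \eqref{eq:c2} and Lemma~\ref{lem:basic},
\[
\|g_\xi(\theta)\|_*\le2\sqrt{2H\kappa}\,\big(\|f_\theta(s)\|+\|f_\theta(s')\|+h\big).
\]
Square, take expectations, and use $\|f_\theta\|_\mu^2\le2h^2\|\ts\|_{V_1}^2+4H\cE(\Delta)$. \qed

\section{Other Technical Lemmas}

\begin{lemma}\label{lem:lev}
Let $x_1,x_2,\dots$ be independent and identically distributed in $\R^d$, and put
\[
Y=\sum_{t\le T}t^2\,x_t^\top\Big(\sum_{i\le t}i\,x_ix_i^\top\Big)^+x_t .
\]
For every $\delta\in(0,1)$, we have $Y\le16T(4d+\log(1/\delta))$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
For $j\ge0$ and $2^j\le t<2^{j+1}$, define
\[
\Gamma_t=\sum_{i=\lceil2^{j-1}\rceil}^{t}x_ix_i^\top,\qquad\tau_t=x_t^\top\Gamma_t^+x_t\in[0,1],\qquad Y_j=\sum_{2^j\le t<2^{j+1}}\tau_t .
\]
For $x$ in the range of a PSD matrix $M$, we have $x^\top M^+x=\sup_y(2y^\top x-y^\top My)$.
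Since $\sum_{i\le t}i\,x_ix_i^\top\succeq2^{j-1}\Gamma_t$, the $t$-th term of $Y$ is at most $2^{j+3}\tau_t$.
Let $J=\lfloor\log_2T\rfloor$ and $p_j=2^j/(2^{J+1}-1)$. Then $\sum_{j\le J}p_j=1$ and $Y/(16T)\le\sum_{j\le J}p_jY_j$.

Fix $j$ and a time $t$ in its block, and let $\mathcal G_t=\sigma(\Gamma_t,x_{t+1},x_{t+2},\dots)$.
The matrix $\Gamma_t$ is a sum of at least $2^{j-1}$ exchangeable terms, whose scores $x_i^\top\Gamma_t^+x_i$ add up to $\operatorname{rank}\Gamma_t\le d$.
Hence $\E[\tau_t\mid\mathcal G_t]\le2^{1-j}d$.
As $\exp(x)\le1+2x$ on $[0,1]$, we get $\E[\exp(\tau_t)\mid\mathcal G_t]\le\exp(2^{2-j}d)$.

All later scores in the block are $\mathcal G_t$-measurable.
Removing the $2^j$ factors in increasing order of $t$ therefore gives $\E\exp(Y_j)\le\exp(4d)$.
By convexity, $\E\exp(Y/(16T))\le\exp(4d)$. Markov's inequality completes the proof.
\end{proof}

\end{document}
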